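\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\T{\mathbb T}
\def\R{\mathbb R}
\def\cH{\mathcal H}
\def\endpf{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Optimal control problems for quasi-linear hyperbolic systems and their linear approximations on long time intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quadratic tracking problems for symmetrizable systems of conservation laws on the torus $\T^n$, with a control localized by a smooth cut-off function. The cost is minimized over all $L^2$ controls and all weak solutions with values in a convex set on which the flux has bounded second derivatives. Suppose that the linearization at a constant state satisfies constant multiplicity and rank conditions, and is exactly controllable modulo the conserved quantities. For small data in $H^s$, with $s>n/2+1$ an integer, we prove that there is a unique optimal pair, that it is classical, and that it differs from the linear-quadratic optimal pair by an error of order two. The estimates are uniform in the terminal weight and in the horizon, once the latter exceeds the control time. We also obtain the exponential turnpike property, solve the infinite-horizon regulator problem, and identify the minimal-norm exact control among entropy solutions. Near a nonconstant stationary state, regularity and the order two may both fail. For a transonic Burgers flow with a state bound and an infinite horizon, the optimal trajectories dissipate entropy exactly when the ratio $\alpha/\beta$ of the weights is at most $2$. For $\alpha/\beta<5/16$, the exact approximation order is $3/(3-\sqrt{1+4\alpha/\beta})$.
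\end{abstract}

\noindent{\bf Key Words}. Quasi-linear hyperbolic system, linear-quadratic problem, optimal control, weak solution, turnpike property

\medskip

\noindent{\bf AMS subject classifications}. 35L65, 49J20, 49K20, 49N10, 93C20.

\section{Introduction}

Controllers for vibrating structures and gas flows are usually designed from a linearized model, by solving a linear-quadratic (LQ) problem, and are then run for a long time. For diffusion processes, this practice was recently justified on a fixed time interval in \cite{LWZ1}. For waves it is more doubtful. A smooth wave of amplitude $\delta$ may break after a time of order $1/\delta$, and in several space dimensions there is no well-posedness theory beyond that time. Moreover, shocks dissipate energy at no charge, so an optimal controller might prefer to create them. In this paper we ask whether it does, and whether the LQ problem remains accurate on long time intervals.

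Let $T>0$, $\T^n=(\R/2\pi\mathbb Z)^n$ and $Q=\T^n\times(0,T)$. Let $b\in C^\infty(\T^n)$ and $\omega=\{b\neq0\}$, and let $B$ be a real $N\times m$ matrix. Consider the controlled system
\begin{equation}\label{NL}
\left\{\begin{array}{ll}
y_t+\sum\limits_{j=1}^n F^j(y)_{x_j}=b(x)Bu&\mbox{ in }Q,\\[2mm]
y(x,0)=y_0(x)&\mbox{ in }\T^n.
\end{array}\right.
\end{equation}
The state $y$ takes values in a closed convex neighborhood $K$ of $0$ in $\R^N$. The fluxes $F^j$ are smooth near $K$, $F^j(0)=0$, and their second derivatives are bounded on $K$. The last condition is automatic for compact $K$, however large. Put $A^j=DF^j$. We assume throughout that the system is symmetrizable: near $0$ there is a smooth, symmetric and positive definite matrix $S(y)$ such that every $S(y)A^j(y)$ is symmetric. We choose the coordinates in $\R^N$ so that $S(0)=I$.

Such systems describe the deviation of a continuous medium from a constant state. One example is the quasi-linear wave equation
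\begin{equation}\label{wave}
\phi_{tt}-{\rm div}\,W'(\nabla\phi)=b(x)u,\qquad W'(0)=0,\quad W''(0)=I,
\end{equation}
with $y=(\phi_t,\nabla\phi)$. If $W'''$ is bounded, one may take $K=\R^{1+n}$. Another is the isentropic Euler system
\begin{equation}\label{euler}
\varrho_t+{\rm div}(\varrho V)=0,\qquad(\varrho V)_t+{\rm div}(\varrho V\otimes V)+\nabla p(\varrho)=b(x)u,
\end{equation}
near a constant state $(\varrho_e,V_e)$ with $\varrho_e>0$ and sound speed $c_e=\sqrt{p'(\varrho_e)}>0$. The linear approximation of (\ref{NL}) is
\begin{equation}\label{LIN}
\left\{\begin{array}{ll}
w_t+\sum\limits_{j=1}^n A^j(0)w_{x_j}=b(x)Bv&\mbox{ in }Q,\\[2mm]
w(x,0)=y_0(x)&\mbox{ in }\T^n.
\end{array}\right.
\end{equation}

We write $H^r=H^r(\T^n)$, with norm $|\cdot|_r$, and $(\cdot,\cdot)$ for the $L^2$ inner product. Some quantities, such as the total mass in (\ref{euler}), cannot be changed by any control. To account for them, set
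$$
\cH(\xi)={\rm Ran}\,B+{\rm span}\Big\{\sum_{j}\xi_jF^j(p)\ \Big|\ p\in K\Big\},\qquad\xi\in\R^n.
$$
Let $\cH$ be the space of all $z\in L^2(\T^n;\R^N)$ whose $k$-th Fourier coefficient lies in the complexification of $\cH(k)$, for every $k\in\mathbb Z^n$. Let $\Pi$ be the orthogonal projection onto $\cH$, and $\Pi^\perp=I-\Pi$. Taking Fourier coefficients, one sees that weak solutions to (\ref{NL}) or (\ref{LIN}) starting in $\cH$ stay in $\cH$.

We call $(u,y)$ an {\it admissible pair} if $u\in L^2(Q)$, $y:[0,T]\to L^2$ is weakly continuous, $y\in K$ a.e., and (\ref{NL}) holds in the sense of distributions. No bound on $u$ and no entropy condition are imposed, and a control may have several states or none. For $\alpha,\beta>0$ and $\gamma\in[0,\infty]$, define
$$
J(u,y)=\frac\alpha2\int_Q|y-y_d|^2dxdt+\frac\beta2\int_Q|u|^2dxdt+\frac\gamma2|y(T)-y_T|_0^2 .
$$
When $\gamma=\infty$, the last term stands for the constraint $y(T)=y_T$. We compare the problems
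$$
{\bf(P_1)}\ \ \min\{J(u,y)\ |\ (u,y)\mbox{ is admissible}\},\qquad
{\bf(P_2)}\ \ \min\{J(v,w)\ |\ v\in L^2(Q),\ w\mbox{ solves (\ref{LIN})}\}.
$$
The optimal pair of the LQ problem ${\bf(P_2)}$ is denoted by $(\overline v,\overline w)$. We fix an integer $s>n/2+1$, take $y_0,y_T\in\cH\cap H^s$ and $y_d\in C([0,T];H^s)$, and put
$$
\delta=|y_0|_s+|y_T|_s+\sup_t|y_d(t)|_s .
$$

Let $A(\xi)=\sum_j\xi_jA^j(0)$. We use the following assumptions.

\smallskip

\noindent${\bf(H_1)}$ The dimension of $\cH(\xi)$ and the number of distinct eigenvalues of $A(\xi)$ do not depend on $\xi\neq0$.

\smallskip

\noindent${\bf(H_2)}$ The linear system (\ref{LIN}) is exactly controllable in $\cH$ at a time $T_0>0$, with $L^2$ controls.

\smallskip

\noindent The assumption ${\bf(H_1)}$ holds for (\ref{wave}), for (\ref{euler}), and whenever $n=1$. It implies that the distinct eigenvalues $\lambda_l(\xi)$ of $A(\xi)$, their eigenprojections $\pi_l(\xi)$ and the orthogonal projection $\Pi(\xi)$ onto $\cH(\xi)$ are smooth for $\xi\ne0$. We begin with a criterion for ${\bf(H_2)}$.

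\begin{proposition}\label{P1}
Assume ${\bf(H_1)}$. Then ${\bf(H_2)}$ holds if and only if, whenever $\xi\neq0$, $0\ne e\in\cH(\xi)$ and $A(\xi)e=\lambda_l(\xi)e$,

\noindent$(1)$ $B^\top e\neq0$; and

\noindent$(2)$ for every $x\in\T^n$ there is a $t\in(0,T_0)$ with $x+t\nabla\lambda_l(\xi)\in\omega$.
\end{proposition}

These are the conditions of Shizuta--Kawashima \cite{SK} and of Bardos--Lebeau--Rauch \cite{BLR}, in the present setting. For (\ref{wave}), they say that every line traveled at unit speed meets $\omega$ before time $T_0$. For (\ref{euler}), they hold if $\omega=\T^n$. They also hold for large $T_0$ if $|V_e|\notin\{0,c_e\}$ and $\omega$ contains the boundary of the periodic cell.

Our starting point is the work of Liu, Wang and Zhang \cite{LWZ1}. For quasi-linear parabolic equations, a fixed horizon and controls in a small $L^p$ ball, they proved that the LQ error is $O(\delta^{1+\theta})$ for some $\theta\in(0,1)$, and $O(\delta^2)$ for interior optimal controls. General stationary states and terminal ball constraints are treated in \cite{LWZ2}, and null controls in \cite{KLZ}. An analogue for wave equations is announced, without a statement, in \cite[Remark 1.2]{LWZ1}.

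Much is known on related questions. Optimality conditions for conservation laws in one space dimension are given in \cite{BM,U}. For the exact controllability of classical solutions, see \cite{ACO,LR,ZL}, and for the regularity of minimal-norm controls of linear waves, see \cite{DL}. The local nonlinear regulator problem in finite dimensions was solved in \cite{Lu}, and turnpike theorems for linear and semi-linear equations are found in \cite{GSS,PZ,TZZ}. The latter arguments treat the nonlinearity as a perturbation, which in (\ref{NL}) would lose a derivative. To our knowledge, even the existence of a minimizer for ${\bf(P_1)}$ was not known for systems in several dimensions.

In Theorems \ref{T1} and \ref{T2}, all constants may depend on the system, $K$, $T_0$, $s$, $\alpha$ and $\beta$, but {\it not on $T$, $\gamma$ or the data}. Our first main result is the following.

\begin{theorem}\label{T1}
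Assume ${\bf(H_1)}$ and ${\bf(H_2)}$. There are $\rho_1,C>0$ such that for all $T\geq T_0$, $\gamma\in[0,\infty]$ and $\delta\leq\rho_1$, the problem ${\bf(P_1)}$ has a unique optimal pair $(\overline u,\overline y)$. This pair belongs to $C([0,T];H^s)\cap C^1([0,T];H^{s-1})$, and for all $t\in[0,T]$,
\begin{equation}\label{main}
|\overline u(t)|_s+|\overline y(t)|_s\leq C\delta,\qquad
|\overline u(t)-\overline v(t)|_{s-1}+|\overline y(t)-\overline w(t)|_{s-1}\leq C\delta^2 .
\end{equation}
Moreover, every admissible pair satisfies
\begin{equation}\label{growth}
J(u,y)\geq J(\overline u,\overline y)+\frac\alpha4|y-\overline y|^2_{L^2(Q)}+\frac\beta2|u-\overline u|^2_{L^2(Q)} .
\end{equation}
\end{theorem}

Thus the optimal trajectory has no shocks, however long the horizon, although the cost contains no derivatives. The case $\gamma=\infty$ includes the local exact controllability of (\ref{NL}) in $\cH\cap H^s$ at time $T_0$, without loss of derivatives.

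Next, we describe the optimal pair as the horizon tends to infinity.

\begin{theorem}\label{T2}
Assume ${\bf(H_1)}$ and ${\bf(H_2)}$. There are $\rho_2\in(0,\rho_1]$ and $\mu,C>0$ such that the following holds for $\delta\leq\rho_2$.

\noindent$(1)$ Let $y_d$ be independent of $t$. Then $\alpha|y-y_d|_0^2+\beta|u|_0^2$ has a unique minimizer $(u^*,y^*)$ among the stationary weak solutions of the equation in $(\ref{NL})$ with $u\in L^2$, $y\in\cH$ and $y\in K$ a.e. It belongs to $H^s$, and for all $T\geq T_0$, $\gamma\in[0,\infty]$ and $t\in[0,T]$,
$$
|\overline u(t)-u^*|_{s-1}+|\overline y(t)-y^*|_{s-1}\leq C\delta\big(e^{-\mu t}+e^{-\mu(T-t)}\big).
$$
$(2)$ Let $T=\infty$, $\gamma=0$ and $y_d=0$. Then ${\bf(P_1)}$ has a unique optimal pair. It is of class $C^1$, and $(\ref{main})$ holds with both right sides multiplied by $e^{-\mu t}$.
\end{theorem}

On a fixed horizon, one can also take $\alpha=0$ if an entropy condition is imposed. Suppose that $K$ is compact, and that there are smooth functions $E,q^j$ near $K$ with $D^2E>0$ and $Dq^j=DE\,A^j$. We call an admissible pair {\it entropic} if
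$$
E(y)_t+\sum_jq^j(y)_{x_j}\leq DE(y)\,bBu
$$
in the weak sense on $\T^n\times[0,T)$, with initial value $E(y_0)$.

\begin{theorem}\label{T3}
Let $K$ and $E$ be as above. Fix $T\in(0,\infty)$, $\alpha\geq0$ and $\gamma\in[0,\infty]$. If $\gamma=\infty$, assume ${\bf(H_1)}$, ${\bf(H_2)}$ and $T\geq T_0$. There are $\rho_3,C>0$, now depending on $T$ and $\gamma$, such that for $\delta\leq\rho_3$ the functional $J$ has a unique minimizer among the entropic pairs. It is of class $C^1$ and satisfies $(\ref{main})$.
\end{theorem}

For $\alpha=0$ and $\gamma=\infty$, this says that shocks do not lower the minimal norm of an exact control between small smooth states.

\begin{remark}
The order two is sharp. Fix $T$ and $\gamma$, and let the data be $\delta$ times fixed functions, so that $\overline w=\delta w_1$. By $(\ref{main})$, in the sense of distributions,
$$
(\overline y-\overline w)_t+\sum_jA^j(0)(\overline y-\overline w)_{x_j}-bB(\overline u-\overline v)=-\frac{\delta^2}2\sum_j\big(D^2F^j(0)(w_1,w_1)\big)_{x_j}+O(\delta^3).
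$$
Hence the error is not $o(\delta^2)$ unless the last sum vanishes identically.
\end{remark}

The assumption ${\bf(H_2)}$ is also necessary for the natural bound on the nonlinear optimal cost.

\begin{proposition}\label{P2}
Assume ${\bf(H_1)}$, $\alpha>0$, $\gamma=0$ and $y_d=0$. Then ${\bf(H_2)}$ holds for some $T_0$ if and only if there are $\rho,C>0$ such that the infimum in ${\bf(P_1)}$ is at most $C|y_0|_0^2$ for all $T>0$ and all $y_0\in\cH$ with $|y_0|_s\leq\rho$.
\end{proposition}

In the parabolic theory \cite{LWZ2}, the reference state need not be constant. For hyperbolic equations on long time intervals, this makes a real difference. Let $y_e\in C^\infty(\T)$ with $y_e(x)=-x$ on $[-2,2]$. It is a transonic stationary solution of the Burgers equation with the force $y_ey_e'$. The deviations $(u,y)$ from this force and state satisfy
\begin{equation}\label{Bur}
y_t+\Big(y_ey+\frac{y^2}2\Big)_x=u\ \mbox{ in }Q=\T\times(0,\infty),\qquad y(0)=\delta w_0,
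\end{equation}
where $0\neq w_0\in C_0^\infty(-1,1)$ is fixed. Let ${\bf(\widehat P_1)}$ be the problem of minimizing
$$
J(u,y)=\frac\alpha2|y|^2_{L^2(Q)}+\frac\beta2|u|^2_{L^2(Q)}\qquad(\alpha,\beta>0)
$$
over the weak solutions to (\ref{Bur}) with $|y|\leq1$ which satisfy the entropy inequality
\begin{equation}\label{diss}
\mathfrak m:=yu-\Big(\frac{y^2}2\Big)_t-\Big(\frac{y_ey^2}2+\frac{y^3}3\Big)_x-\frac{y_e'y^2}2\geq0
\end{equation}
on $\T\times[0,\infty)$, the initial value being included in the weak formulation. Let $(\overline v,\overline w)$ be the optimal pair of the corresponding LQ problem for $w_t+(y_ew)_x=v$. This linear equation is exactly controllable at any time. Our second main result is as follows.

\begin{theorem}\label{T4}
For all sufficiently small $\delta>0$, the problem ${\bf(\widehat P_1)}$ has optimal pairs, and every optimal pair $(\overline u,\overline y)$ has the following properties.

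\noindent$(1)$ If $\alpha/\beta>2$, it is unique and smooth. If $\alpha/\beta\leq2$, its entropy dissipation $\mathfrak m$ is nonzero; in particular, $\overline y$ is not locally Lipschitz on $\T\times[0,\infty)$.

\noindent$(2)$ If $\alpha/\beta\neq5/16$, there are $c,C>0$, independent of $\delta$, such that
$$
c\,\delta^\sigma\leq|\overline u-\overline v|_{L^2(Q)}+|\overline y-\overline w|_{L^2(Q)}\leq C\delta^\sigma,\qquad
\sigma=\left\{\begin{array}{ll}2&\mbox{if }\alpha/\beta>5/16,\\[1mm]
\dfrac3{3-\sqrt{1+4\alpha/\beta}}&\mbox{if }\alpha/\beta<5/16 .\end{array}\right.
$$
\end{theorem}

So a fractional order $1+\theta$, which appears in \cite{LWZ1} as an upper bound, is here the true order, and every $\theta\in(1/2,1)$ occurs.

\begin{remark}
We do not start from a minimizing sequence to prove Theorem $\ref{T1}$. We solve the forward-backward quasi-linear optimality system uniformly in $T$, and then compare its solution with all weak solutions. The comparison is in the spirit of Mangasarian's sufficient condition {\rm\cite{Ma}} and of Brenier's convexity argument {\rm\cite{Br}}. The exponential weights are borrowed from {\rm\cite{GSS}}. The stability of observability under Lipschitz perturbations was proved for scalar waves in {\rm\cite{BDL}}; we need it for systems with time-dependent coefficients. Boundaries and discontinuous cut-off functions $b$ are not treated here.
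\end{remark}

Section 2 proves Proposition \ref{P1} together with a stable observability inequality. Section 3 proves Theorem \ref{T1}, Section 4 proves Theorems \ref{T2} and \ref{T3}, and Section 5 proves Theorem \ref{T4}. The Appendix contains the existence of optimal pairs for ${\bf(\widehat P_1)}$ and the proof of Proposition \ref{P2}.

\section{Proof of Proposition \ref{P1}}

For a function $g(x,t)$ which is small in $W^{1,\infty}$, put
$$
L_gy=y_t+\sum_jA^j(g)y_{x_j},\qquad L'_g\eta=\eta_t+\sum_jA^j(g)^\top\eta_{x_j}.
$$
These operators are symmetrized by $S(g)$ and $S(g)^{-1}$, respectively. By Friedrichs' lemma, the usual energy identities hold for functions in $C([0,T];L^2)$ whose image under the operator lies in $L^2$ (see \cite{BS}). In particular, with $Q_0=\T^n\times(0,T_0)$,
\begin{equation}\label{energy}
\sup_{[0,T_0]}|\eta(t)|_0\leq C\big(|\eta(t_0)|_0+|L_g'\eta|_{L^2(Q_0)}\big),\qquad\forall\,t_0\in[0,T_0].
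\end{equation}
Differentiating the relation $\sum_j\xi_jF^j(p)\in\cH(\xi)$, we see that
\begin{equation}\label{range}
{\rm Ran}\sum_j\xi_jA^j(p)\subseteq\cH(\xi)\quad\mbox{ for }p\mbox{ near }0.
\end{equation}
Hence $\Pi(\xi)$ commutes with $A(\xi)$ and with each $\pi_l(\xi)$.

We use two known results. Below, $\psi$ is a real smooth function on the unit sphere $\mathbb S^n$ of the frequencies $(\tau,\xi)$, and $\psi(D)$ is the associated Fourier multiplier of degree zero on $\R^{1+n}$.

\smallskip

\noindent(a) {\it Calder\'on's estimate} \cite{Ca}. For a Lipschitz function $a$, the commutator $[\psi(D)\partial_{x_j},a]$ is bounded on $L^2(\R^{1+n})$, with norm at most $C_\psi|\nabla_{t,x}a|_{L^\infty}$.

\smallskip

\noindent(b) {\it Defect measures} \cite{Ge,Ta2}. Let $\zeta_i\rightharpoonup0$ in $L^2_{loc}(\mathcal O;\mathbb C^N)$, with $\mathcal O\subseteq\R^{1+n}$ open. There are a Radon measure $\nu\geq0$ on $\mathcal O\times\mathbb S^n$ and a Hermitian matrix function $M\geq0$ with ${\rm tr}\,M=1$ such that, along a subsequence,
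$$
\big(\Phi\zeta_i,\psi(D)(\varphi\zeta_i)\big)\to\int\varphi\,\psi\,{\rm tr}(\Phi M)\,d\nu
$$
for all $\psi$, all matrices $\Phi\in C_0^\infty(\mathcal O)$ and all real $\varphi\in C_0^\infty(\mathcal O)$. If $P$ is a homogeneous matrix polynomial of degree $r\geq0$ and $P(D)\zeta_i\to0$ in $H^{-r}_{loc}$ on an open set, then $P(\tau,\xi)M=0$ $\nu$-a.e. over that set.

\begin{lemma}\label{L1}
Assume ${\bf(H_1)}$ and the conditions $(1)$, $(2)$ of Proposition $\ref{P1}$, with an open set $\omega'$ in place of $\omega$. Let $g_i\to0$ in $W^{1,\infty}(Q_0)$, and let $\eta_i\in C([0,T_0];L^2)$ tend weakly to $0$ in $L^2(Q_0)$. Suppose that $L'_{g_i}\eta_i\to0$ and $\Pi^\perp\eta_i\to0$ in $L^2(Q_0)$, and that $B^\top\eta_i\to0$ in $L^2_{loc}(\omega'\times(0,T_0))$. Then $\sup_t|\eta_i(t)|_0\to0$.
\end{lemma}

\noindent{\bf Proof.} Regard all functions as periodic on $\mathcal O=\R^n\times(0,T_0)$. Put $\zeta_i=S(g_i)^{-1/2}\eta_i$. Then $\zeta_i-\eta_i\to0$ and
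$$
\Lambda_i\zeta_i:=\partial_t\zeta_i+\sum_j\partial_{x_j}\big((A^j(0)+G_i^j)\zeta_i\big)\to0\quad\mbox{ in }L^2(Q_0),
$$
where $G_i^j=S(g_i)^{-1/2}A^j(g_i)^\top S(g_i)^{1/2}-A^j(0)$ is symmetric and tends to $0$ in $W^{1,\infty}$. Let $(\nu,M)$ be a defect measure of a subsequence of $\{\zeta_i\}$. By (\ref{energy}), it suffices to show that $\nu=0$.

First, we locate $\nu$. Let $d=\dim\cH(\xi)$ for $\xi\neq0$. Consider the maps $e\mapsto e\wedge f_1\wedge\dots\wedge f_d$, where each $f_k$ is a column of $B$ or a vector $\sum_j\xi_jF^j(p)$. They are homogeneous polynomials in $\xi$, the associated differential operators annihilate $\cH$, and their common kernel at $\xi\neq0$ is $\cH(\xi)$. Further, $\zeta_i-\Pi\eta_i\to0$ in $L^2$, and $L_0\zeta_i\to0$ in $H^{-1}_{loc}$. By (b), $\nu$-a.e. the range of $M$ lies in the complexification of $\cH(\xi)\cap\ker(\tau+A(\xi))$. Hence, $\nu$-a.e., we have $\xi\neq0$ and $\tau=-\lambda_l(\xi)$ for an eigenvalue to which (1) and (2) apply. Since $B^\top M=0$ over $\omega'\times(0,T_0)$, the condition (1) shows that $\nu$ vanishes there.

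Next, we show that $\nu$ is transported. Fix a real $\varphi\in C_0^\infty(\mathcal O)$, and cut off $G_i^j$ outside a neighborhood of its support. The constant coefficient part of $\Lambda_i$ is skew-adjoint and commutes with $\psi(D)$. Hence, for $h\in H^1(\R^{1+n})$,
$$
2\,{\rm Re}\big(\Lambda_ih,\psi(D)h\big)=\sum_j\big([\psi(D)\partial_{x_j},G_i^j]h,h\big).
$$
By Friedrichs' lemma and (a), this also holds for $h=\varphi\zeta_i$, and then the right side tends to $0$. Since $\Lambda_i(\varphi\zeta_i)=(\varphi_t+\sum_jA^j(0)\varphi_{x_j})\zeta_i+o(1)$ in $L^2$, we get
$$
\int\psi\,\varphi\Big(\varphi_t+\sum_j{\rm tr}(A^j(0)M)\varphi_{x_j}\Big)d\nu=0.
$$
Differentiating $A(\xi)\pi_l=\lambda_l\pi_l$ gives $\pi_lA^j(0)\pi_l=(\partial_{\xi_j}\lambda_l)\pi_l$. Thus ${\rm tr}(A^j(0)M)=\partial_{\xi_j}\lambda_l(\xi)$ on the sheet $\{\tau=-\lambda_l(\xi)\}$. These sheets are disjoint compact subsets of $\mathbb S^n$, and every real test function is a difference of two squares $\varphi^2$. Therefore $(\partial_t+\nabla\lambda_l(\xi)\cdot\nabla_x)\nu=0$ on each sheet. By (2), $\nu=0$. \endpf

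\begin{lemma}\label{L2}
Assume ${\bf(H_1)}$ and the conditions $(1)$, $(2)$ of Proposition $\ref{P1}$. There are $\varepsilon_0,C>0$ such that, for $|g|_{W^{1,\infty}(Q_0)}\leq\varepsilon_0$ and all $\eta\in C([0,T_0];L^2)$ with $L'_g\eta\in L^2(Q_0)$,
\begin{equation}\label{obs}
\sup_{[0,T_0]}|\eta(t)|_0\leq C\big(|bB^\top\eta|_{L^2(Q_0)}+|\Pi^\perp\eta|_{L^2(Q_0)}+|L_g'\eta|_{L^2(Q_0)}\big).
\end{equation}
\end{lemma}

\noindent{\bf Proof.} For an open set $\omega'$, let $\mathcal N(\omega')$ be the space of all $z_0\in\cH$ such that the solution to $L_0z=0$, $z(0)=z_0$ satisfies $B^\top z=0$ in $\omega'\times(0,T_0)$. We claim that $\mathcal N(\omega)=\{0\}$.

By compactness, (2) remains true for $\omega'=\{|b|>\epsilon\}$ with a small $\epsilon>0$. By Lemma \ref{L1}, $\mathcal N(\omega')$ contains no infinite orthonormal sequence, so it has finite dimension. If $z_0\in\mathcal N(\omega)$, the translates $z_0(\cdot+h)$ with small $h$ lie in $\mathcal N(\omega')$. The functions $h\mapsto e^{{\rm i}k\cdot h}$ are linearly independent on any ball, so $z_0$ is a trigonometric polynomial. Then $z$ is analytic and $B^\top z\equiv0$. For $k\ne0$, this gives $B^\top\pi_l(k)\widehat z_0(k)=0$ for all $l$, and so $\widehat z_0(k)=0$ by (1). Finally, $\widehat z_0(0)\in{\rm Ran}\,B\cap\ker B^\top=\{0\}$. This proves the claim.

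If the lemma were false, there would be $g_i\to0$ in $W^{1,\infty}$ and $\eta_i$ for which the left side of (\ref{obs}) equals $1$ and the three norms on the right tend to $0$. Any weak limit of $\{\eta_i\}$ solves $L_0z=0$ with initial value in $\mathcal N(\omega)$, and hence is zero. This contradicts Lemma \ref{L1}. \endpf

\noindent{\bf Proof of Proposition \ref{P1}.} The system (\ref{LIN}) generates a unitary group on $\cH$. By duality, ${\bf(H_2)}$ is equivalent to
\begin{equation}\label{obs0}
|z(0)|_0\leq C|bB^\top z|_{L^2(Q_0)}\quad\mbox{ whenever }L_0z=0\mbox{ and }z(0)\in\cH .
\end{equation}
By Lemma \ref{L2} with $g=0$, the conditions (1) and (2) imply (\ref{obs0}).

Conversely, assume (\ref{obs0}), which extends to complex solutions. Let $\xi$, $l$ and $e$ be as in the statement, with $|\xi|=1$. Take $k_i\in\mathbb Z^n$ with $|k_i|\to\infty$ and $k_i/|k_i|\to\xi$. For a trigonometric polynomial $\varphi$, put
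$$
z_i(x,t)=\sum_k\widehat\varphi(k)e^{{\rm i}((k_i+k)\cdot x-t\lambda_l(k_i+k))}\pi_l(k_i+k)\Pi(k_i+k)e .
$$
Then (\ref{obs0}) applies to $z_i$, and $z_i=e^{{\rm i}(k_i\cdot x-t\lambda_l(k_i))}\varphi(x-t\nabla\lambda_l(\xi))e+o(1)$ uniformly on $Q_0$. In the limit,
$$
|e|^2\int_{\T^n}|\varphi|^2dx\leq C^2|B^\top e|^2\int_{\T^n}|\varphi(x)|^2\int_0^{T_0}b^2(x+t\nabla\lambda_l(\xi))\,dt\,dx .
$$
Since $\varphi$ is arbitrary and $b$ is continuous, (1) and (2) follow. \endpf

\section{Proof of Theorem \ref{T1}}

Put $\mathcal B=\beta^{-1}b^2BB^\top$ and $\kappa=\gamma/(1+\gamma)\in[0,1]$. Let $\mathcal G_\varepsilon$ be the set of all $g\in C([0,T];L^2)$ with
$$
|g|_{L^\infty(0,T;H^s)}+|g_t|_{L^\infty(0,T;H^{s-1})}\leq\varepsilon .
$$
Its elements satisfy $|g|_{W^{1,\infty}(Q)}\leq C\varepsilon$. For $g\in\mathcal G_\varepsilon$ and $\theta\in[0,1]$, consider the linear problem
\begin{equation}\label{FB}
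\left\{\begin{array}{ll}
L_gy+(I-\theta\Pi)y=\theta\mathcal B\eta+h_1&\mbox{ in }Q,\\[1mm]
L_g'\eta-(I-\theta\Pi)\eta=\alpha y+h_2&\mbox{ in }Q,\\[1mm]
y(0)=h_0,\qquad(I-\theta\kappa\Pi)\eta(T)+\theta\kappa\Pi y(T)=h_T .
\end{array}\right.
\end{equation}
We need only $\theta=1$; the other values serve to prove existence. For $\theta=1$, the terms $\Pi^\perp y$ and $\Pi^\perp\eta$ damp the uncontrollable directions. They will not affect the optimal control problem. Write $h=(h_1,h_2)$.

\begin{lemma}\label{L3}
Assume ${\bf(H_1)}$ and ${\bf(H_2)}$. There are $\varepsilon,\mu,C>0$, independent of $T\geq T_0$, $\kappa$ and $\theta$, with the following property. Let $g\in\mathcal G_\varepsilon$, $r\in\{0,\dots,s\}$, $h_0,h_T\in H^r$ and $h\in L^2(0,T;H^r)$. Then $(\ref{FB})$ has a unique solution in $C([0,T];H^r)$. For every positive Lipschitz function $\vartheta(t)$ with $|\vartheta'|\leq\mu\vartheta$,
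\begin{equation}\label{est}
\sup_t\vartheta|(y,\eta)|_r+|\vartheta(y,\eta)|_{L^2(0,T;H^r)}\leq C\big(\vartheta(0)|h_0|_r+\vartheta(T)|h_T|_r+|\vartheta h|_{L^2(0,T;H^r)}\big).
\end{equation}
\end{lemma}

\noindent{\bf Proof.} For $\vartheta=1$, denote the left side of (\ref{est}) by $X_r$ and the bracket on the right by $D_r$. We take $\varepsilon\leq1$ and put $R^2=\varepsilon X_0^2+D_0X_0+D_0^2$.

\smallskip

{\bf Step 1.} We estimate $y$ in $L^2$. In the pairing of the two equations, the terms with $I-\theta\Pi$ cancel:
$$
\frac d{dt}(y,\eta)=\alpha|y|_0^2+\frac\theta\beta|bB^\top\eta|_0^2+(h_1,\eta)+(y,h_2)+\sum_j\big(A^j(g)_{x_j}y,\eta\big).
$$
Take the inner product of the terminal condition with $y(T)+\eta(T)$. Since $0\leq\theta\kappa\Pi\leq I$, we find $(y(T),\eta(T))\leq(h_T,y(T)+\eta(T))$. Integrating in time, we obtain
\begin{equation}\label{s1}
\alpha|y|^2_{L^2(Q)}+\theta|bB^\top\eta|^2_{L^2(Q)}\leq CR^2 .
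\end{equation}
The first equation then gives $|L_gy|_{L^2(Q)}\leq CR$. Since $\frac d{dt}(S(g)y,y)\leq C(|y|_0^2+|L_gy|_0^2)$,
\begin{equation}\label{s2}
\sup_t|y|_0+|y|_{L^2(Q)}\leq CR .
\end{equation}

{\bf Step 2.} We prove that
\begin{equation}\label{s3}
\sup_t|\eta|_0+|\eta|_{L^2(Q)}\leq CR .
\end{equation}
If $\theta\leq1/2$, then $|\eta(T)|_0\leq2(|h_T|_0+|y(T)|_0)\leq CR$. For small $\varepsilon$,
$$
\frac d{dt}(S(g)^{-1}\eta,\eta)\geq\frac12|\eta|_0^2-C\big(|y|_0^2+|h_2|_0^2\big),
$$
and (\ref{s3}) follows by integration.

Let $\theta\geq1/2$, and put $\zeta=S(g)^{-1}\eta$. Since $S^{-1}(A^j)^\top=A^jS^{-1}$,
$$
\zeta_t+\sum_j(A^j(g)\zeta)_{x_j}=(I-\theta\Pi)\zeta+f,\qquad|f|_0\leq C\big(\varepsilon|\eta|_0+|y|_0+|h_2|_0\big).
$$
By (\ref{range}), $\Pi^\perp$ annihilates the sum on the left. Hence $(\Pi^\perp\zeta)_t=\Pi^\perp\zeta+\Pi^\perp f$. Also, $\Pi^\perp\eta(T)=\Pi^\perp h_T$ and $|\zeta-\eta|\leq C\varepsilon|\eta|$. Integrating backward in time, we get $|\Pi^\perp\eta|_{L^2(Q)}\leq CR$.

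Now cover $[0,T]$ by intervals $[t_k,t_k+T_0]\subseteq[0,T]$ so that almost every point lies in at most two of them. On each one, apply (\ref{obs}) to $e^{-(1-\theta)(t-t_k)}\eta$. The image of this function under $L_g'$ is $e^{-(1-\theta)(t-t_k)}(\theta\Pi^\perp\eta+\alpha y+h_2)$. Squaring, summing over $k$ and using (\ref{s1}) and (\ref{s2}), we obtain (\ref{s3}).

By (\ref{s2}) and (\ref{s3}), $X_0\leq CR$. For small $\varepsilon$, this means $X_0\leq CD_0$.

\smallskip

{\bf Step 3.} Let $1\le r\leq s$, and let $(y,\eta)\in C([0,T];H^r)$ be a solution. Apply a spatial derivative $\partial^{\bf k}$ with $|{\bf k}|\leq r$ to (\ref{FB}). It commutes with $\Pi$. Since $s-1>n/2$,
$$
\big|[\partial^{\bf k},A^j(g)]y_{x_j}\big|_0+\big|[\partial^{\bf k},A^j(g)^\top]\eta_{x_j}\big|_0\leq C\varepsilon|(y,\eta)|_r,\qquad\big|[\partial^{\bf k},\mathcal B]\eta\big|_0\leq C|\eta|_{r-1}.
$$
The $L^2$ estimate gives $X_r\leq C(D_r+\varepsilon X_r+X_{r-1})$. By induction, $X_r\leq CD_r$ for small $\varepsilon$.

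For a general weight, $\vartheta(y,\eta)$ solves (\ref{FB}) with the data $\vartheta(0)h_0$, $\vartheta(T)h_T$ and $\vartheta h+\vartheta'(y,\eta)$. For small $\mu$ the last term is absorbed, and (\ref{est}) follows.

\smallskip

{\bf Step 4.} Fix $g$. Consider the Banach space of all $(y,\eta)\in C([0,T];H^r)$ with $L_gy,L_g'\eta\in L^2(0,T;H^r)$. The map from $(y,\eta)$ to the data in (\ref{FB}) is bounded on this space and affine in $\theta$. By the above estimates, it is bounded from below uniformly in $\theta$. For $\theta=0$ it is onto: one solves a forward Cauchy problem for $y$ and then a backward one for $\eta$, and both are well-posed in $H^r$ (see \cite{BS,Ka}). By the method of continuity, it is onto for all $\theta$. \endpf

\noindent{\bf Proof of Theorem \ref{T1}.} The proof has three steps. From now on $\theta=1$. Taking $\vartheta=e^{-\mu|t-t_0|}$ in (\ref{est}), for each $t_0\in[0,T]$, we obtain
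\begin{equation}\label{sup}
\sup_t|(y,\eta)|_r\leq C\big(|h_0|_r+|h_T|_r+|h|_{L^\infty(0,T;H^r)}\big).
\end{equation}

{\bf Step 1.} We construct a candidate. For $g\in\mathcal G_\varepsilon$, let $(y^g,\eta^g)$ solve (\ref{FB}) with
$$
h_0=y_0,\qquad h_T=\kappa y_T,\qquad h_1=0,\qquad h_2=-\alpha y_d .
$$
By (\ref{sup}) and the equation, $|(y^g,\eta^g)|_s+|y^g_t|_{s-1}\leq C\delta$. Hence $y^g\in\mathcal G_\varepsilon$ for small $\delta$. The difference of the solutions for $g$ and $\tilde g$ solves (\ref{FB}) with $h_0=h_T=0$ and
$$
h_1=\sum_j\big(A^j(\tilde g)-A^j(g)\big)y^{\tilde g}_{x_j},\qquad h_2=\sum_j\big(A^j(\tilde g)-A^j(g)\big)^\top\eta^{\tilde g}_{x_j}.
$$
Since $H^{s-1}$ is an algebra contained in $L^\infty$, (\ref{sup}) gives
\begin{equation}\label{contr}
\sup_t|(y^g-y^{\tilde g},\eta^g-\eta^{\tilde g})|_r\leq C\delta\sup_t|g-\tilde g|_r,\qquad r\in\{0,s-1\}.
\end{equation}
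The set $\mathcal G_\varepsilon$ is closed in $C([0,T];L^2)$. Thus, for small $\delta$, the map $g\mapsto y^g$ has a fixed point $\overline y$. Put $\eta=\eta^{\overline y}$ and $\overline u=\beta^{-1}bB^\top\eta$.

We have $L_{\overline y}\overline y=\overline y_t+\sum_jF^j(\overline y)_{x_j}$. Applying $\Pi^\perp$ to the first equation gives $(\Pi^\perp\overline y)_t+\Pi^\perp\overline y=0$, so $\Pi^\perp\overline y=0$. Therefore,
\begin{equation}\label{OS}
\overline y_t+\sum_jF^j(\overline y)_{x_j}=\mathcal B\eta=bB\overline u,\qquad
\eta_t+\sum_jA^j(\overline y)^\top\eta_{x_j}=\alpha(\overline y-y_d)+\Pi^\perp\eta .
\end{equation}
The terminal condition reads $\eta(T)=-\gamma(\overline y(T)-y_T)$ if $\gamma<\infty$, and it implies $\overline y(T)=y_T$ if $\gamma=\infty$. So $(\overline u,\overline y)$ is admissible, has finite cost and the stated regularity, and satisfies the first estimate in (\ref{main}).

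\smallskip

{\bf Step 2.} We prove its optimality. Let $(u,y)$ be any admissible pair with finite cost, and put
$$
Y=y-\overline y,\qquad U=u-\overline u,\qquad R^j=F^j(y)-F^j(\overline y)-A^j(\overline y)Y .
$$
Since $K$ is convex, $|R^j|\leq C|Y|^2$. Since $Y(t)\in\cH$, we have $(Y,\Pi^\perp\eta)=0$. Test the equation for $Y$ with $\eta\in C^1(\overline Q)$ and use (\ref{OS}). This gives
\begin{equation}\label{dual}
(Y(T),\eta(T))=\int_Q\Big(\alpha(\overline y-y_d)\cdot Y+\beta\,\overline u\cdot U+\sum_jR^j\cdot\eta_{x_j}\Big)dxdt .
\end{equation}
Expanding the squares in $J$ and using the terminal condition, we find
\begin{equation}\label{cal}
J(u,y)-J(\overline u,\overline y)=\frac\alpha2|Y|^2_{L^2(Q)}+\frac\beta2|U|^2_{L^2(Q)}+\frac\gamma2|Y(T)|_0^2-\sum_j\int_QR^j\cdot\eta_{x_j}dxdt .
\end{equation}
For $\gamma=\infty$, we have $Y(T)=0$ and the third term is absent. The last term is bounded by $C\delta|Y|^2_{L^2(Q)}$. This proves (\ref{growth}) for small $\delta$, and hence optimality and uniqueness.

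\smallskip

{\bf Step 3.} Let $(y^0,\eta^0)$ be the solution for $g=0$. The same computation for (\ref{LIN}), where $R^j=0$, shows that $\overline w=y^0$ and $\overline v=\beta^{-1}bB^\top\eta^0$. Now (\ref{contr}) with $g=\overline y$, $\tilde g=0$ and $r=s-1$ gives the second estimate in (\ref{main}). \endpf

\section{Proofs of Theorems \ref{T2} and \ref{T3}}

\noindent{\bf Proof of Theorem \ref{T2}.} Let $(y_i,\eta_i)$, $i=1,2$, solve (\ref{OS}) on $[t_1,t_2]$ with the same $y_d$, where $t_2-t_1\geq T_0$. Assume that $y_i(t)\in\cH$ and that both solutions are bounded by $C\rho_2$ in $H^s$. Their difference solves (\ref{FB}) on this interval with $g=y_1$, $\kappa=0$, its own end values as $h_0$ and $h_T$, and $|h|_{s-1}\leq C\rho_2|y_1-y_2|_{s-1}$. Apply (\ref{est}) with $r=s-1$ and $\vartheta=e^{-\mu|\cdot-t|}$. For small $\rho_2$ the term $h$ is absorbed, and
\begin{equation}\label{sens}
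|(y_1-y_2,\eta_1-\eta_2)(t)|_{s-1}\leq Ce^{-\mu(t-t_1)}|(y_1-y_2)(t_1)|_{s-1}+Ce^{-\mu(t_2-t)}|(\eta_1-\eta_2)(t_2)|_{s-1}.
\end{equation}

(1) Construct the solutions to (\ref{OS}) on $[-k,k]$ with zero initial value and $\gamma=0$. By (\ref{sens}), as $k\to\infty$ they converge in $H^{s-1}$, locally uniformly in time. The limit $(y^*,\eta^*)$ solves (\ref{OS}) on $\R$ and is bounded by $C\delta$ in $H^s$. Its time translates have the same properties. By (\ref{sens}) with $t_1\to-\infty$ and $t_2\to\infty$, they all coincide, so $(y^*,\eta^*)$ is stationary.

Put $u^*=\beta^{-1}bB^\top\eta^*$. For stationary competitors, (\ref{dual}) and (\ref{cal}) hold without the time integrals and terminal terms. Hence $(u^*,y^*)$ is the unique stationary minimizer. The asserted estimate is (\ref{sens}) for $(\overline y,\eta)$ and $(y^*,\eta^*)$ on $[0,T]$.

\smallskip

(2) First let $T$ be finite, with $\gamma=0$ and $y_d=0$. By (\ref{est}) with $\vartheta=e^{\mu t}$, we have $|(\overline y,\eta)(t)|_s\leq C\delta e^{-\mu t}$. The difference $(\overline y-y^0,\eta-\eta^0)$ solves (\ref{FB}) with $g=0$, $h_0=h_T=0$ and $|h(t)|_{s-1}\leq C\delta^2e^{-2\mu t}$. So it is bounded by $C\delta^2e^{-\mu t}$ in $H^{s-1}$.

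By (\ref{sens}) and its analogue for $g=0$, both solutions converge as $T\to\infty$, and the limits obey the same bounds. They are of class $C^1$, by interpolation and the equations. A competitor of finite cost on $(0,\infty)$ satisfies $|Y(T_k)|_0\to0$ for some $T_k\to\infty$. Passing to the limit in (\ref{dual}) along this sequence gives (\ref{cal}) on $(0,\infty)$. Hence the two limits are the unique optimal pairs of ${\bf(P_1)}$ and ${\bf(P_2)}$. \endpf

\noindent{\bf Proof of Theorem \ref{T3}.} Lemma \ref{L3} remains true, with constants depending on $T$ and $\gamma$. Indeed, (\ref{s1}) still bounds $\theta\mathcal B\eta$, so (\ref{s2}) follows from Gronwall's inequality even when $\alpha=0$. If $\gamma=\infty$, Step 2 is unchanged. If $\gamma<\infty$, then $|\eta(T)|_0\leq(1+\gamma)(|h_T|_0+|y(T)|_0)$, and (\ref{s3}) follows from Gronwall's inequality, without ${\bf(H_1)}$ or ${\bf(H_2)}$.

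As in Section 3, we obtain a $C^1$ pair $(\overline u,\overline y)$ satisfying (\ref{main}) and (\ref{cal}). Being classical, it is entropic. Let $(u,y)$ be any entropic pair with finite cost, and put
$$
\mathcal E=E(y)-E(\overline y)-DE(\overline y)Y .
$$
This is comparable to $|Y|^2$, since $K$ is compact and convex. The relative entropy computation of Dafermos and DiPerna \cite[Chapter 5]{Da} gives, for a.e. $t$,
\begin{align*}
\int_{\T^n}\mathcal E(t)dx\leq\int_0^t\!\!\int_{\T^n}\Big\{&-\sum_j\big(\nabla E(\overline y)\big)_{x_j}\cdot R^j+\big(\nabla E(y)-\nabla E(\overline y)\big)\cdot bBU\\
&+\big(\nabla E(y)-\nabla E(\overline y)-D^2E(\overline y)Y\big)\cdot bB\overline u\Big\}dxdt' .
\end{align*}
The integrand is at most $C(|Y|^2+|U|^2)$. By Gronwall's inequality, $|Y|_{L^2(Q)}\leq C|U|_{L^2(Q)}$. Then (\ref{cal}) yields
$$
J(u,y)-J(\overline u,\overline y)\geq(\beta/2-C\delta)|U|^2_{L^2(Q)} .
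$$
For small $\delta$, the right side is positive unless $U=0$, in which case $Y=0$. \endpf

\section{Proof of Theorem \ref{T4}}

\noindent{\bf Proof of Theorem \ref{T4}.} The existence of optimal pairs is Lemma \ref{LA} below. Let $\ell>1$ be defined by $\ell(\ell-1)=\alpha/\beta$. The values $\alpha/\beta=2$ and $5/16$ correspond to $\ell=2$ and $5/4$, and $3-\sqrt{1+4\alpha/\beta}=4-2\ell$. The proof has four steps.

\smallskip

{\bf Step 1.} We solve the LQ problem. For $|x|\leq\pi$, put
$$
\overline w(x,t)=\delta e^{(1-\ell)t}w_0(xe^t),\qquad\overline v=-\ell\,\overline w,\qquad z=\beta\overline v .
$$
On the support of $\overline w$ we have $y_e=-x$. Hence $\overline w_t+(y_e\overline w)_x=\overline v$ and $z_t+y_ez_x=\alpha\overline w$. As in the proof of Theorem \ref{T2}(2), this is the LQ optimal pair. Moreover,
\begin{equation}\label{sizes}
|\overline w(t)|_0=\delta e^{(\frac12-\ell)t}|w_0|_0,\qquad|\overline w_x(t)|_{L^\infty}=\delta e^{(2-\ell)t}|w_0'|_{L^\infty},\qquad J(\overline v,\overline w)=\frac{\beta\ell}2\delta^2|w_0|_0^2 .
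\end{equation}

{\bf Step 2.} We apply the same feedback to (\ref{Bur}). Let $Z(X,\tau)$ be the entropy solution to $Z_\tau+(Z^2/2)_X=0$ on $\R$, with $Z(\cdot,0)=w_0$. It is classical (see \cite{Da}) that $|Z|\leq|w_0|_{L^\infty}$, that $Z=0$ for $|X|\geq1+\tau|w_0|_{L^\infty}$, and that $|Z(\tau)|_{L^2(\R)}$ is nonincreasing and tends to $0$. Put
$$
\widehat y(x,t)=\delta e^{(1-\ell)t}Z(xe^t,\tau(t)),\qquad\tau(t)=\delta\int_0^te^{(2-\ell)t'}dt',\qquad\widehat u=-\ell\,\widehat y .
$$
Since $\tau(t)\leq\delta e^t$, for small $\delta$ the function $\widehat y(t)$ is supported in $(-2,2)$, and $|\widehat y|\le1$. By this change of variables, $(\widehat u,\widehat y)$ satisfies (\ref{Bur}) and (\ref{diss}). Hence every optimal pair satisfies
$$
\Delta:=J(\overline v,\overline w)-J(\overline u,\overline y)\geq\frac{\alpha+\beta\ell^2}2\,\delta^2\int_0^\infty e^{(1-2\ell)t}\big(|w_0|_0^2-|Z(\tau(t))|^2_{L^2(\R)}\big)dt\geq0 .
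$$
If $\ell\leq2$, then $\tau(t)\to\infty$, and so $\Delta>0$. If $\ell<2$, the bracket exceeds $|w_0|_0^2/2$ as soon as $\delta e^{(2-\ell)t}$ is larger than a fixed constant. Therefore,
\begin{equation}\label{gap}
\Delta\geq c\,\delta^{2+\frac{2\ell-1}{2-\ell}}=c\,\delta^{\frac3{2-\ell}}\qquad\mbox{ if }\ell<2 .
\end{equation}

{\bf Step 3.} We prove (1). If $\ell>2$, then $\tau(t)\leq\delta/(\ell-2)$. For small $\delta$, the function $\widehat y$ is smooth and $|\widehat y_x|\leq C\delta$. Further, $\eta=\beta\widehat u$ satisfies $\eta_t+(y_e+\widehat y)\eta_x=\alpha\widehat y$. As in (\ref{cal}), every competitor of finite cost satisfies
$$
J(u,y)-J(\widehat u,\widehat y)=\frac12\int_Q\big((\alpha-\eta_x)(y-\widehat y)^2+\beta(u-\widehat u)^2\big)dxdt .
$$
So $(\widehat u,\widehat y)$ is the unique optimal pair.

Let $\ell\leq2$. Since $\Delta>0$, it suffices to show that $J(u,y)\geq J(\overline v,\overline w)$ for every competitor of finite cost with $\mathfrak m=0$. Take $k\in C_0^\infty(-2,2)$ which is even, nonincreasing in $|x|$, and equal to $\beta\ell$ on $[-1,1]$. Testing $\mathfrak m=0$ with $k$, and using $y,u\in L^2(Q)$ and (\ref{sizes}), we obtain
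$$
-J(\overline v,\overline w)=-\frac12\int_{\T}k(\delta w_0)^2dx=\int_Q\Big(\frac{k-xk'}2y^2+\frac{k'}3y^3+kyu\Big)dxdt .
$$
Adding $J(u,y)$ and completing the square gives
$$
J(u,y)-J(\overline v,\overline w)=\frac12\int_Q\Big\{\beta\Big(u+\frac{ky}\beta\Big)^2+\Big(\alpha+k-\frac{k^2}\beta\Big)y^2+k'\Big(\frac23y-x\Big)y^2\Big\}dxdt .
$$
The second term is nonnegative because $0\leq k\leq\beta\ell$. The third is nonnegative because $xk'\leq0$, $|y|\leq1$, and $|x|\geq1$ on the support of $k'$. This proves (1).

\smallskip

{\bf Step 4.} We prove (2). Put $Y=\overline y-\overline w$, $U=\overline u-\overline v$ and $d=|Y|_{L^2(Q)}+|U|_{L^2(Q)}$. Then
\begin{equation}\label{diff}
Y_t+\big(y_eY+\overline y^2/2\big)_x=U,\qquad Y(0)=0 .
\end{equation}
We use $z$ as a test function only while $z_x$ is small. If $\ell\geq2$, let $t_1=\infty$ and $\chi\equiv1$. If $\ell<2$, define $t_1$ by $|z_x(t_1)|_{L^\infty}=\alpha/2$, so that $\delta e^{(2-\ell)t_1}$ is a fixed constant. In this case, let $\chi(t)$ be a smooth cut-off function with $0\le\chi\le1$ and $|\chi'|\leq2$, equal to $1$ for $t\leq t_1-1$ and to $0$ for $t\geq t_1$. In both cases, $|\chi z_x|\leq\alpha/2$ for small $\delta$.

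Test (\ref{diff}) with $\chi z$. Since $\int_{\T}z_x\overline w^2dx=0$, we get
$$
\int_Q\Big(\chi'zY+\chi(\alpha\overline wY+\beta\overline vU)+\chi z_x\overline wY+\frac12\chi z_xY^2\Big)dxdt=0 .
$$
Hence
\begin{equation}\label{key}
\Delta+\frac12\int_Q\big((\alpha-\chi z_x)Y^2+\beta U^2\big)dxdt=\int_Q\big(\chi'zY+\chi z_x\overline wY-(1-\chi)(\alpha\overline wY+\beta\overline vU)\big)dxdt .
\end{equation}
By (\ref{sizes}), and since $\ell\neq5/4$,
$$
|\chi z_x\overline w|^2_{L^2(Q)}\leq C\delta^4\int_0^{t_1}e^{(5-4\ell)t}dt\leq C\delta^{2\sigma}.
$$
If $\ell<2$, we also have
$$
|\overline w|_{L^2(\T\times(t_1-1,\infty))}\leq C\delta e^{(\frac12-\ell)t_1}\leq C\delta^{\frac3{4-2\ell}}\leq C\delta^\sigma .
$$
Thus (\ref{key}) gives $\Delta+c\,d^2\leq C\delta^\sigma d$. Since $\Delta\geq0$, we obtain $d\leq C\delta^\sigma$.

If $\ell<5/4$, then $\Delta\geq c\,\delta^{2\sigma}$ by (\ref{gap}), and the same inequality gives $d\geq c\,\delta^\sigma$. If $\ell>5/4$, choose $\varphi\in C_0^\infty(Q)$, independent of $\delta$, with $\int_Q\varphi_x\overline w^2dxdt=\delta^2$. Testing (\ref{diff}) with $\varphi$ gives $\delta^2\leq C(d+d^2)$, and so $d\geq c\,\delta^2$. \endpf

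\section{Appendix}

We first prove the existence statement in Theorem \ref{T4}, by Tartar's compactness argument \cite{Ta1}.

\begin{lemma}\label{LA}
For small $\delta$, the problem ${\bf(\widehat P_1)}$ has an optimal pair.
\end{lemma}

\noindent{\bf Proof.} The pair $(\widehat u,\widehat y)$ of Section 5 has finite cost. Take a minimizing sequence $(u_i,y_i)$ which converges weakly in $L^2(Q)$. The uniformly bounded functions $p_i=y_e+y_i$ satisfy
$$
(p_i)_t+(p_i^2/2)_x=y_ey_e'+u_i,\qquad(p_i^2/2)_t+(p_i^3/3)_x=p_i(y_ey_e'+u_i)-\mathfrak m_i .
$$
By (\ref{diss}), the nonnegative measures $\mathfrak m_i$ are locally uniformly bounded. By Murat's lemma, both left sides are precompact in $H^{-1}_{loc}(Q)$. By the div-curl lemma, the Young measure $\pi$ of a subsequence of $\{p_i\}$ satisfies, a.e. in $Q$,
$$
0=\iint\Big(\frac{(a-a')(a^3-a'^3)}3-\frac{(a^2-a'^2)^2}4\Big)d\pi(a)d\pi(a')=\frac1{12}\iint(a-a')^4d\pi(a)d\pi(a').
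$$
Hence a subsequence of $\{y_i\}$ converges a.e. We can then pass to the limit in the weak forms of (\ref{Bur}) and (\ref{diss}), and in the bound $|y_i|\leq1$. By weak lower semicontinuity of $J$, the limit is optimal. \endpf

\noindent{\bf Proof of Proposition \ref{P2}.} Assume ${\bf(H_2)}$. For $T\geq T_0$, the estimate (\ref{est}) with $g=\overline y$, $r=0$ and $\vartheta=1$ gives $J(\overline u,\overline y)\leq C|y_0|_0^2$. For $T<T_0$, restrict the pair obtained for $T_0$.

Conversely, assume the bound on the infimum. Let $z_0\in\cH$ be a nonzero trigonometric polynomial, and let $L_0z=0$ with $z(0)=z_0$. For small $\epsilon>0$, there is an admissible pair with $y_0=\epsilon z_0$ and
$$
|y|_{L^2(Q)}+|u|_{L^2(Q)}\leq C\epsilon|z_0|_0 .
$$
Testing (\ref{NL}) with $(1-t/T)z$, we obtain
$$
\epsilon|z_0|_0^2=\int_Q\Big\{\frac{y\cdot z}T-\Big(1-\frac tT\Big)\Big(u\cdot bB^\top z+\sum_j\big(F^j(y)-A^j(0)y\big)\cdot z_{x_j}\Big)\Big\}dxdt .
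$$
The sum contributes $O(\epsilon^2)$, and $|z(t)|_0=|z_0|_0$. Divide by $\epsilon|z_0|_0$ and let $\epsilon\to0$. This gives
$$
|z_0|_0\leq CT^{-1/2}|z_0|_0+C|bB^\top z|_{L^2(Q)},
$$
with $C$ independent of $T$ and $z_0$. For large $T$, the first term on the right is absorbed. By density, (\ref{obs0}) holds with $T_0=T$. \endpf

\begin{thebibliography}{99}\small

\bibitem{ACO} F.~Alabau-Boussouira, J.-M.~Coron and G.~Olive, Internal controllability of first order quasi-linear hyperbolic systems with a reduced number of controls, {\it SIAM J. Control Optim.}, 55 (2017), 300--323.

\bibitem{BLR} C.~Bardos, G.~Lebeau and J.~Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, {\it SIAM J. Control Optim.}, 30 (1992), 1024--1065.

\bibitem{BS} S.~Benzoni-Gavage and D.~Serre, {\it Multi-dimensional Hyperbolic Partial Differential Equations}, Oxford University Press, 2007.

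\bibitem{Br} Y.~Brenier, The initial value problem for the Euler equations of incompressible fluids viewed as a concave maximization problem, {\it Comm. Math. Phys.}, 364 (2018), 579--605.

\bibitem{BM} A.~Bressan and A.~Marson, A maximum principle for optimally controlled systems of conservation laws, {\it Rend. Sem. Mat. Univ. Padova}, 94 (1995), 79--94.

\bibitem{BDL} N.~Burq, B.~Dehman and J.~Le Rousseau, Measure propagation along a $C^0$-vector field and wave controllability on a rough compact manifold, {\it Anal. PDE}, 17 (2024).

\bibitem{Ca} A.~P.~Calder\'on, Commutators of singular integral operators, {\it Proc. Nat. Acad. Sci. U.S.A.}, 53 (1965), 1092--1099.

\bibitem{Da} C.~M.~Dafermos, {\it Hyperbolic Conservation Laws in Continuum Physics}, 4th ed., Springer, 2016.

\bibitem{DL} B.~Dehman and G.~Lebeau, Analysis of the HUM control operator and exact controllability for semilinear waves in uniform time, {\it SIAM J. Control Optim.}, 48 (2009), 521--550.

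\bibitem{Ge} P.~G\'erard, Microlocal defect measures, {\it Comm. Partial Differential Equations}, 16 (1991), 1761--1794.

\bibitem{GSS} L.~Gr\"une, M.~Schaller and A.~Schiela, Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations, {\it J. Differential Equations}, 268 (2020), 7311--7341.

\bibitem{Ka} T.~Kato, The Cauchy problem for quasi-linear symmetric hyperbolic systems, {\it Arch. Rational Mech. Anal.}, 58 (1975), 181--205.

\bibitem{KLZ} M.~Kumar, X.~Liu and X.~Zhang, Quantitative linear approximation for controllability of quasi-linear parabolic equations, arXiv:2609.04969.

\bibitem{LR} T.~Li and B.~Rao, Exact boundary controllability for quasi-linear hyperbolic systems, {\it SIAM J. Control Optim.}, 41 (2003), 1748--1755.

\bibitem{LWZ1} X.~Liu, M.~Wang and X.~Zhang, Optimal control problems for quasi-linear parabolic equations and their linear approximations, arXiv preprint, July 2026.

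\bibitem{LWZ2} X.~Liu, M.~Wang and X.~Zhang, Optimal control problems with state constraints for quasi-linear parabolic equations and their linear approximations, arXiv:2612.38799.

\bibitem{Lu} D.~L.~Lukes, Optimal regulation of nonlinear dynamical systems, {\it SIAM J. Control}, 7 (1969), 75--100.

\bibitem{Ma} O.~L.~Mangasarian, Sufficient conditions for the optimal control of nonlinear systems, {\it SIAM J. Control}, 4 (1966), 139--152.

\bibitem{PZ} A.~Porretta and E.~Zuazua, Long time versus steady state optimal control, {\it SIAM J. Control Optim.}, 51 (2013), 4242--4273.

\bibitem{SK} Y.~Shizuta and S.~Kawashima, Systems of equations of hyperbolic-parabolic type with applications to the discrete Boltzmann equation, {\it Hokkaido Math. J.}, 14 (1985), 249--275.

\bibitem{Ta1} L.~Tartar, Compensated compactness and applications to partial differential equations, in {\it Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV}, Pitman, 1979, 136--212.

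\bibitem{Ta2} L.~Tartar, H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations, {\it Proc. Roy. Soc. Edinburgh Sect. A}, 115 (1990), 193--230.

\bibitem{TZZ} E.~Tr\'elat, C.~Zhang and E.~Zuazua, Steady-state and periodic exponential turnpike property for optimal control problems in Hilbert spaces, {\it SIAM J. Control Optim.}, 56 (2018), 1222--1252.

\bibitem{U} S.~Ulbrich, A sensitivity and adjoint calculus for discontinuous solutions of hyperbolic conservation laws with source terms, {\it SIAM J. Control Optim.}, 41 (2002), 740--797.

\bibitem{ZL} Y.~Zhou and Z.~Lei, Local exact boundary controllability for nonlinear wave equations, {\it SIAM J. Control Optim.}, 46 (2007), 1022--1051.

\end{thebibliography}

\end{document}
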